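# Tight Round–Accuracy Exponents for Locally Private Truth Discovery on Stable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Truth discovery combines the readings of $S$ users on $N$ objects by repeatedly reweighting the users and averaging. Under local differential privacy the server cannot revisit the raw data, and each return to the users costs a round of communication. We determine, up to powers of $\log S$, how accurately the non-private output can be reproduced in any fixed number $r$ of rounds.

We assume bounded readings, data on which the iteration contracts, and $N\ge C\log S$. Each reading has $(\epsilon,\delta)$-privacy, with fixed $\epsilon\le1$ and $\delta=S^{-A}$ for a fixed $A\ge4$. For Huber's weights, the optimal root-mean-square error is
$$\widetilde\Theta\big(S^{-1/2}+N^{-(r-1/2)}\big).$$
Thus $r$ rounds match the accuracy of a private average up to about $S=N^{2r-1}$ users, and no further. For a positive, piecewise smooth weight rule whose $q$-th derivative is the first to jump ($q\ge1$), the exponent $r-1/2$ becomes $e_r$, where $e_1=q/2$ and $e_{r+1}=q(e_r+1)$.

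The upper bound uses Gaussian noise shaped by the crowd's second moments. The lower bound holds for all $r$-round protocols. If each user's whole vector is protected, no constant number of rounds brings the error for these rules below an inverse power of $\log S$.

## 1 Introduction

A crowd sensing server receives conflicting readings of the same objects and does not know whose readings to trust. Truth discovery [2, 3] resolves this by alternating two steps. Each user is weighted according to her distance from the current estimate, and the estimate is replaced by the weighted average. Every iteration consults the data again.

**Privacy Concerns.** Under local differential privacy, the server sees only randomized reports. It could issue a new private query for each iteration. Even with geometric convergence, this takes about $\log S$ rounds to approach the accuracy $S^{-1/2}$ of a private average, and the devices must be reachable in every round.

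Li, Xiao, Qin, Miao, Su, Gao, Ren and Ding [1] proposed to perturb each reading once and let the server iterate offline. They measure utility by the distance from the non-private output. Their guarantee has an error floor that depends on neither $S$ nor $N$, and they give no lower bound. This leaves a basic design question open. How much accuracy is necessarily lost by not returning to the users, and how much does each further round recover?

**Proposed Mechanism.** In each round our server announces its current estimate, collects noisy reports, and runs many iterations offline. The main observation is that an error in the weights moves the estimate only along an average of the users' vectors with small coefficients. The server learns an ellipsoid containing these averages in the first round. In later rounds the users put less noise along its long axes, at no extra privacy cost. For Huber's weights, the first round then gains a factor of about $\sqrt N$, and every later round gains a factor of about $N$.

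**Contributions.** Throughout, $r$ is fixed, the weights are positive and bounded, and the data are bounded and *stable*, meaning that the iteration contracts toward its limit. No statistical model of the users is assumed.

- For weight rules with $q$ bounded derivatives, we give an $r$-round mechanism that protects each reading. For fixed $\epsilon$ and polynomially small $\delta$, its error is $\widetilde O(S^{-1/2}+N^{-e_r})$ (Theorems 4.2 and 4.5).
- For piecewise smooth rules whose $q$-th derivative is the first to jump, we prove a matching lower bound when $N\ge C\log S$ and $\delta\le S^{-4}$. It allows unlimited computation and message length, and users may speak in every round (Theorems 4.7 and 4.9).
- Under the same conditions, protecting whole vectors forces error at least $(\log S)^{-C}$. For Huber's loss, this rules out constant-round, polynomial-sample locally private convex optimization. Dagan and Feldman [9] proved hardness for one round and asked about a small number of rounds.

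Section 2 defines the problem and Section 3 gives the mechanism. Section 4 contains the analysis, and Section 5 applies it to specific rules. Sections 6 and 7 discuss related work and conclude.

## 2 Problem Definition

There are two kinds of parties, an untrusted *server* and $S\ge2$ *users*. Each user holds a reading in $[-1,1]$ for each of $N$ objects. We divide all readings by $\sqrt N$, so user $s$ holds a vector
$$x_s\in\mathcal C=[-N^{-1/2},N^{-1/2}]^N .$$
The Euclidean norm $\|\cdot\|$ then measures root-mean-square error per object in the original units. Points of $\mathcal C$ have norm at most 1. We write $D=(x_1,\dots,x_S)$.

*Problem Definition.* In each round of an *$r$-round protocol*, the server sends every user a query. The queries may depend on the server's coins and on all earlier replies. Each user replies as a function of her data, her own coins and her queries so far. After the last round, the server outputs $\hat\theta$. The goal is to keep the replies private while making $\hat\theta$ close to the result $\mathcal A(D)$ of truth discovery on the raw data.

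## 3 Methodology

### 3.1 Truth Discovery

A *weight rule* is an $L$-Lipschitz function $f:[0,4]\to[f_{\min},f_{\max}]$ with $f_{\min}>0$. It is usually decreasing, but we do not need this.

**Weight Estimation.** At an estimate $\theta\in\mathcal C$, the normalized weight of user $s$ is
$$\omega_s(\theta)=\frac{f(\|x_s-\theta\|^2)}{\frac1S\sum_{s'}f(\|x_{s'}-\theta\|^2)}.$$
Each $\omega_s$ is $C_0$-Lipschitz, where $C_0=1+8Lf_{\max}/f_{\min}^2$.

**Aggregation.** The next estimate is $T_D(\theta)=\frac1S\sum_s\omega_s(\theta)x_s$.

**Definition 3.1 (Stable data).** $D$ is *stable* if there is a point $\mathcal A(D)\in\mathcal C$ such that
$$\|T_D(\theta)-\mathcal A(D)\|\le\tfrac12\|\theta-\mathcal A(D)\|\quad\text{for all }\theta\in\mathcal C.$$

Then $\mathcal A(D)$ is the unique fixed point of $T_D$ and the limit of the iteration. Since the normalized weights average to 1, for every point $x$ we have
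$$\operatorname{Lip}(T_D)\le \frac{C_0}{S}\sum_s\|x_s-x\|.\tag{1}$$
In particular, data on which most users closely agree are stable.

**Definition 3.2 (Smoothness).** Let $q\ge1$ be an integer. A rule is of *class $q$* if $f^{(q-1)}$ is Lipschitz. It has a *break of order $q$* at $t_0\in(0,4)$ if
$$f(t_0+y)=p(y)+J\,y_+^q+O(|y|^{q+1})$$
for some $J\ne0$ and some polynomial $p$ of degree at most $q$. Here $y_+=\max(y,0)$.

A piecewise smooth rule whose $q$-th derivative is the first to jump has both properties.

### 3.2 Proposed Mechanism

Let $f$ be of class $q$. Extend it to a bounded function on $\mathbb R$ whose first $q$ derivatives are bounded. Write $P_hf(t)=\mathbb E f(t+h\xi)$ with $\xi\sim\mathcal N(0,1)$, and define the corrected rule
$$f_h=\sum_{k=0}^{q-1}(I-P_h)^kf .$$
For $q=1$ this is just $f$. Both $f_h$ and $f_h'$ are bounded uniformly in $h$. The operator $P_h$ commutes with differentiation, and $\|(I-P_h)g\|_\infty\le h\|g'\|_\infty$. Therefore
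$$\|f-P_hf_h\|_\infty=\|(I-P_h)^qf\|_\infty\le h^q\|f^{(q)}\|_\infty.\tag{2}$$

For $0<\epsilon\le1$ and $0<\delta\le1/e$, set
$$K=\lceil\log_2S\rceil,\qquad \sigma^2=24\,rK\ln(1/\delta)/\epsilon^2 .$$
Let $\Pi$ be the Euclidean projection onto $\mathcal C$.

**Algorithm 1: Private Truth Discovery in $r$ Rounds**

Start with $\theta=0$ and $M=I$. In each round, do the following.

1. The server sets $\bar\theta=\theta$ and broadcasts $(\bar\theta,M)$. Let $\kappa=2(\max_iM_{ii}/N)^{1/2}$.
2. Each user $s$ sends $K$ independent copies of the report $(\tilde x_s,y_s,V_s,B_s)$, where
$$\tilde x_s=x_s+\frac{2\sigma}{\sqrt N}g,\qquad y_s=x_s+\sigma\kappa M^{-1/2}g',\qquad B_s=\mathbf 1\{V_s<\|x_s-\bar\theta\|^2\}+\sigma\xi .$$
Here $g,g'\sim\mathcal N(0,I_N)$, $\xi\sim\mathcal N(0,1)$ and $V_s\sim\mathrm{Unif}[0,4]$ are independent.
3. The server performs $K$ updates, each with a fresh copy of the reports. An update computes
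$$h=2\sigma\kappa\|M^{-1/2}(\theta-\bar\theta)\|,\qquad d_s=\|\theta\|^2-\|\bar\theta\|^2-2\langle y_s,\theta-\bar\theta\rangle,$$
$$\hat w_s=f_h(d_s)+4f_h'(V_s+d_s)B_s,\qquad \theta\leftarrow\Pi\left(\frac{\sum_s\hat w_s\tilde x_s}{\max\{\sum_s\hat w_s,\ Sf_{\min}/2\}}\right).$$
4. After round 1, the server stops if $S<N$. Otherwise it uses the first copies to set $M=\frac1S\sum_s\tilde x_s\tilde x_s^\top+\frac{\sigma^2}NI$ for all later rounds.

The output $\hat\theta$ is the final $\theta$.

The three parts of a report have separate roles. The pair $(V_s,B_s)$ encodes the distance to $\bar\theta$ without bias. The vector $y_s$ estimates how that distance changes as $\theta$ moves. The vector $\tilde x_s$ is what gets averaged. Users do not communicate with one another and need not know $f$.

## 4 Theoretical Analysis

Define
$$e_1=q/2,\qquad e_{j+1}=q(e_j+1).$$
For $q=1$, this gives $e_r=r-1/2$. The positive constants $c,C$ may change from line to line. They depend on $f,q,r$ and, in the lower bounds, on $\epsilon$.

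### 4.1 Utility Analysis

We use the utility notion of [1], restricted to stable data.

**Definition 4.1 ($(\alpha,\beta)$-Utility).** A protocol has $(\alpha,\beta)$-utility if $\Pr\{\|\hat\theta-\mathcal A(D)\|\ge\alpha\}\le\beta$ for every stable $D$.

**Theorem 4.2.** *Let $f$ be of class $q$, let $0<\epsilon\le1$, and let $0<\delta\le1/e$. Algorithm 1 has $(\alpha,1/4)$-utility with*
$$\alpha=C\left[\Big(\frac{\sigma^2}N\Big)^{e_r}+\sigma^2\sqrt{\frac KS}\right].$$

The proof tracks the form of the error as well as its size. Put $\theta^*=\mathcal A(D)$ and $\zeta=C\sigma^2\sqrt{K/S}$, with $C$ large. Call $\theta\in\mathcal C$ *$R$-close* if $\|\theta-\theta^*\|\le R$ and
$$\theta-\theta^*=\frac1S\sum_sa_sx_s+z\quad\text{with}\quad\max_s|a_s|\le2C_0R,\quad\|z\|\le\zeta .$$

**Lemma 4.3.** *There are constants $C_1,h_0>0$ such that, with probability at least $0.9$, every update has the following property. If $\|\theta-\theta^*\|\le R$ and $h\le h_0$, then the next iterate is $(R/2+C_1h^q+\zeta)$-close.*

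The lemma is proved in Appendix B.

*Proof of Theorem 4.2.* Put $\lambda=\sigma^2/N$. Since $\mathcal C$ has diameter 2, we may assume that $\lambda$ is below a small constant and that $\zeta\le1$. The latter forces $S$ to be large. We work on the event of Lemma 4.3.

Applying the map $R\mapsto R/2+E$ a total of $K$ times gives at most $R/S+2E$. We show by induction that round $j$ ends at an $R_j$-close point, where
$$R_j=C_j'\lambda^{e_j}+8\zeta$$
for suitable constants $C_j'$.

*First round.* Here $\bar\theta=0$ and $M=I$, so $h\le4\sqrt\lambda$. The initial error is at most 1. The last iterate is therefore $(1/S+2C_1(4\sqrt\lambda)^q+2\zeta)$-close, as required. If $S<N$, then $\lambda^{q/2}\le\sigma/\sqrt S$ and the theorem follows. Assume from now on that $S\ge N$.

*The noise shape.* An $S\times N$ standard Gaussian matrix has operator norm at most $\sqrt S+\sqrt N+t$ with probability at least $1-e^{-t^2/2}$ [21]. Take $t=\sqrt S$. On this event, the noise in the first copies satisfies
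$$\frac1S\sum_s(\tilde x_s-x_s)(\tilde x_s-x_s)^\top\preceq36\lambda I .$$
Using $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$, we obtain
$$\frac1S\sum_sx_sx_s^\top\preceq72M,\qquad M\succeq\lambda I,\qquad\max_iM_{ii}\le75\lambda .$$
The first inequality and Cauchy–Schwarz give
$$\Big\|M^{-1/2}\frac1S\sum_sa_sx_s\Big\|\le\sqrt{72}\,\max_s|a_s| .$$
The third gives $\sigma\kappa\le2\sqrt{75}\,\lambda$. Hence, if $\theta$ and $\bar\theta$ are both $R$-close,
$$h\le C\lambda\big(R+\zeta/\sqrt\lambda\big).\tag{3}$$

*Later rounds.* Suppose $\bar\theta$ is $R_j$-close. As long as the current iterate is also $R_j$-close, (3) gives $h\le C(\lambda^{e_j+1}+\sqrt\lambda\,\zeta)\le h_0$. For small $\lambda$, it follows that
$$C_1h^q+\zeta\le E:=C\lambda^{e_{j+1}}+2\zeta\le R_j/2 .$$
By Lemma 4.3, all iterates of the round are $R_j$-close, and the last is $(R_j/S+2E)$-close. Since $R_j/S\le\zeta$, this completes the induction. The total failure probability is at most $0.1+e^{-S/2}<1/4$. ∎

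The second term of the bound is noise, which averages out over the users. The first is a bias in the weights, which this mechanism reduces through more objects or more rounds.

### 4.2 Privacy Analysis

A user's *view* is the sequence of her queries and replies. The definition in [1] protects one reading. We require that protection to hold for the entire view.

**Definition 4.4 (Local Differential Privacy).** A protocol is *entry-level $(\epsilon,\delta)$-private* if, for every user, every adaptive strategy for querying her, every event $F$, and all $x,x'\in\mathcal C$ differing in one entry,
$$\Pr\{\mathrm{view}(x)\in F\}\le e^\epsilon\Pr\{\mathrm{view}(x')\in F\}+\delta .$$
It is *user-level* private if this holds for all $x,x'\in\mathcal C$.

**Theorem 4.5.** *For $0<\epsilon\le1$ and $0<\delta\le1/e$, Algorithm 1 is entry-level $(\epsilon,\delta)$-private, whatever points $\bar\theta$ and positive definite matrices $M$ the server announces.*

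*Proof.* Changing one entry moves $x_s$ by at most $2/\sqrt N$. It moves $M^{1/2}x_s$ by at most $\kappa$, and the indicator by at most 1. So each user makes at most $3rK$ Gaussian releases, each with noise equal to $\sigma$ times its sensitivity bound.

We use three facts about zero-concentrated differential privacy (zCDP) [20]. Each such release is $1/(2\sigma^2)$-zCDP. The parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy. Here $\rho=\epsilon^2/(16\ln(1/\delta))$, which suffices. ∎

The next lemma describes something that every private view must hide: the fine-scale value of an inner product with an unknown direction. Its proof, in Appendix C, adapts the Fourier argument of McGregor et al. [12].

**Lemma 4.6.** *Let $X$ be uniform on $\{\pm1\}^n$, and let $\mathcal V$ be $(\epsilon,\delta)$-private with respect to each coordinate of $X$. Let $u$ be uniform on $\{\pm1\}^n$ and independent of $(X,\mathcal V)$. Put $p_\epsilon=1/(1+2e^\epsilon)$. For $0<\tau\le\pi/4$,*
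$$\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\tau\langle u,X\rangle}\mid\mathcal V,u\big]\Big|^2\le3n\delta+e^{-p_\epsilon n\tau^2}.$$

### 4.3 Utility-Privacy Trade-off

**Theorem 4.7.** *Let $f$ be a weight rule with a break of order $q$. Fix $r\ge1$ and $\epsilon>0$. Suppose $S\ge C$, $N\ge C\ln S$ and $\delta\le S^{-4}$. Consider any $r$-round protocol with $(\alpha,1/4)$-utility.*

*(a) If it is entry-level $(\epsilon,\delta)$-private, then $\alpha\ge c\big(S^{-1/2}+N^{-e_r}(\ln S)^{-C}\big)$.*

*(b) If it is user-level $(\epsilon,\delta)$-private, then $\alpha\ge(\ln S)^{-C}$.*

We will hide a chain of sign vectors $u_1,\dots,u_{r+1}$ in the fixed point. One group of users passes $u_{j+1}$ to the aggregate through an oscillation in the direction $u_j$. Lemma 4.6 hides this oscillation until the server knows $u_j$. The following lemma, proved in Appendix D, shows that a break in $f$ still responds to it.

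**Lemma 4.8.** *Let $f$ have a break of order $q$ at $t_0$. There is $\tau_0\in(0,\pi/4]$ with the following property. Let $Z$ be a sum of $n$ independent uniform signs, with $n$ even. Suppose $0<\tau\le\tau_0$, $\ell=n\tau^2\ge C\ln n$, $v>0$, and $t_0\pm v\sqrt n\in[0,4]$. Then*
$$\big|\mathbb E f(t_0-vZ/\sqrt n)\,e^{\mathrm i\tau Z}\big|\ge c\,v^q\ell^{-(q+1)/2}-Cv^{q+1}-Ce^{-\ell/4}.$$

*Proof of Theorem 4.7.* Appendix A shows that $\alpha\ge cS^{-1/2}$. This proves (a) when $N>S$, because $e_r\ge1/2$. In case (a) we therefore assume $N\le S$.

**Step 1: The data.** Choose small constants $b,\eta>0$. Let $\ell$ be a large constant multiple of $\ln S$, and put $n=2\lceil\ell/\tau_0^2\rceil$. Set $n_j=n$ for $1\le j\le r+1$, except that $n_1=2\lfloor bN/2\rfloor$ in case (a). Then $n\le n_j\le S$. Put $\tau_j=\sqrt{\ell/n_j}$.

Split the objects into blocks $0,1,\dots,r+1$. Block $j\ge1$ consists of $n_j$ groups of $m_j=\lfloor bN/n_j\rfloor$ objects. Block 0 contains the rest. For $Y\in\{\pm1\}^{n_j}$, let $[Y]_j$ be the vector equal to $Y_i/\sqrt N$ on group $i$ of block $j$, and zero elsewhere.

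Draw independent uniform $u_j\in\{\pm1\}^{n_j}$, and put $U_j=[u_j]_j$. Let $U_0$ equal $1/\sqrt N$ on block 0 and zero elsewhere. The numbers $b_j=\|U_j\|^2$ satisfy $b/2\le b_j\le b$ for $j\ge1$, and $b_0\ge1-(r+1)b$. The intended fixed point is
$$\theta^\circ=\sum_{j=0}^{r+1}a_jU_j,\qquad a_0=\sqrt{t_0}/2,\qquad a_1=\ell^{-q-1}.$$
The remaining amplitudes $a_1\ge a_2\ge\dots\ge a_{r+1}>0$ are chosen in Step 2.

Given $u=(u_1,\dots,u_{r+1})$, the users are drawn independently. With probability $1-\eta$, a user has *level 0* and holds $a_0'U_0+a_1'U_1$. For each $1\le j\le r$, with probability $\eta/r$ she has *level $j$* and holds
$$x=-c_jU_0+I_j(X)+[Y]_{j+1}.$$
The vector $I_j(X)$ writes $X_i/\sqrt N$ on $\nu_j$ objects of group $i$ in block $j$, and is zero elsewhere. In case (a), $\nu_j=1$, and these positions are chosen independently and uniformly. In case (b), $\nu_j=m_j$. In both cases, the privacy guarantee covers a change of one sign $X_i$.

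The pair $(X,Y)\in\{\pm1\}^{n_j}\times\{\pm1\}^{n_{j+1}}$ has density
$$1+\gamma_j\cos(\tau_jZ+\phi_j)\operatorname{sgn}(Z'),\qquad Z=\langle u_j,X\rangle,\quad Z'=\langle u_{j+1},Y\rangle,\tag{4}$$
relative to the uniform law, with $\operatorname{sgn}(0)=0$. For $|\gamma_j|\le1$ this is a probability density, and the marginal of $X$ is uniform.

Choose $c_j>0$ so that
$$b_0(c_j+a_0)^2+\nu_jn_j/N+b_{j+1}+\sum_{i\ge1}b_ia_i^2=t_0 .$$
As $b\to0$, we have $c_j\to\sqrt{t_0}/2<1$. So for small $b$, the level-$j$ vectors lie in $\mathcal C$. They satisfy
$$\|x-\theta^\circ\|^2=t_0-\frac{2a_j\nu_j}NZ-\frac{2a_{j+1}m_{j+1}}NZ'.\tag{5}$$

**Step 2: The fixed point.** Put $w(x)=f(\|x-\theta^\circ\|^2)$. We choose the parameters, independently of $u$, so that
$$\mathbb E[w(x)(x-\theta^\circ)\mid u]=0.\tag{6}$$
Changing signs of coordinates reduces every $u$ to the all-ones case. In that case, the law of $x$ and the point $\theta^\circ$ are invariant under permuting groups within a block and objects within a group. Thus (6) is equivalent to the $r+2$ scalar equations
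$$\mathbb E[w(x)\langle x,U_i\rangle]=a_ib_i\,\mathbb Ew(x),\qquad0\le i\le r+1,\tag{7}$$
and these do not depend on $u$.

With expectations under uniform signs, define
$$v_j=\frac{2a_j\nu_j\sqrt{n_j}}N,\qquad G_j=\big|\mathbb Ef(t_0-v_jZ/\sqrt{n_j})e^{\mathrm i\tau_jZ}\big|,\qquad\mu_j=\frac{m_{j+1}}N\mathbb E|Z'|\ge\frac c{\sqrt\ell}.$$
Choose $\phi_j$ so that $\mathbb Ef(t_0-v_jZ/\sqrt{n_j})\cos(\tau_jZ+\phi_j)=G_j$. With $C_2=f_{\max}+6L$, define recursively
$$a_{j+1}=\min\Big\{a_j,\ \frac{\eta G_j\mu_j}{rC_2}\Big\}.$$

We claim that, for $1\le j\le r$,
$$a_{j+1}\ge N^{-e_j}\ell^{-C}\ \text{ in case (a)},\qquad a_{j+1}\ge\ell^{-C}\ \text{ in case (b)}.\tag{8}$$
In case (a), $v_1\ge ca_1N^{-1/2}$, and $v_j\ge a_j/N$ for $j\ge2$. In case (b), $v_j\ge ca_j/\sqrt\ell$. Now apply Lemma 4.8 inductively. Its second term is negligible because $v_j\le2\ell^{-q-1}$. Its third term is negligible because the first is at least $S^{-e_r-1}$, and we may take $\ell\ge4(e_r+2)\ln S$. Hence $G_j\ge cv_j^q\ell^{-(q+1)/2}$, which gives (8).

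Consider (7) with $i=j+1\ge2$. Only levels $j$ and $j+1$ contribute to its left side.

- At level $j$, we have $\langle x,U_{j+1}\rangle=m_{j+1}Z'/N$, which is at most 1 in absolute value. Dropping the last term of (5) changes $w$ by at most $2La_{j+1}$. After this change, the contribution is exactly $(\eta/r)\gamma_jG_j\mu_j$.
- At level $j+1$, if it exists, $\langle x,U_{j+1}\rangle$ has mean zero and absolute value at most 1. Also $|w-f(t_0)|\le4La_{j+1}$. The contribution is therefore at most $4La_{j+1}$ in absolute value.

The right side of (7) is at most $f_{\max}a_{j+1}$. So this equation has the form
$$\gamma_j=\frac{rF_j}{\eta G_j\mu_j},\qquad|F_j|\le C_2a_{j+1},$$
where $F_j$ is continuous in $(a_0',a_1',\gamma_1,\dots,\gamma_r)\in[-1,1]^{r+2}$. By the definition of $a_{j+1}$, the right side lies in $[-1,1]$.

For $i=0,1$, separate the level-0 term and use $|\langle x-\theta^\circ,U_i\rangle|\le2b_i$. Equation (7) becomes $a_i'=a_i+H_i$, where $H_i$ is continuous and
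$$|H_i|\le\frac{2\eta f_{\max}}{(1-\eta)f_{\min}} .$$
For small $\eta$, the values $a_i+H_i$ also lie in $[-1,1]$. Brouwer's fixed-point theorem now gives a solution of (6).

**Step 3: Each round uncovers at most one link.** For $1\le k\le r+1$, let $\mathbb P_k$ be the law of the whole experiment with $\gamma_j$ replaced by 0 for all $j\ge k$. Let $\mathbb P_0$ be $\mathbb P_1$ with the level-0 vectors replaced by 0. The true law is $\mathbb P_{r+1}$. Under $\mathbb P_k$, the data depend on $u$ only through $u_1,\dots,u_k$.

For $0\le k\le r$, let $O_k$ consist of:

- $u$, the server's coins and the levels of all users;
- the data and coins of all users outside level $k$;
- if $k\ge1$, the positions, the vectors $Y$ and the first $k$ replies of the level-$k$ users.

Then $O_k$ determines the transcript of the first $k$ rounds. It also determines the next queries, and the next replies of all users outside level $k$. Let $\Delta_k$ be the total variation distance between the laws of $O_k$ under $\mathbb P_k$ and $\mathbb P_{k+1}$. We have $\Delta_0=0$.

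Let $k\ge1$. Under $\mathbb P_k$, the vectors $X_s$ of the level-$k$ users are independent and uniform. As a function of these vectors, the likelihood of $O_k$ is a product of the likelihoods of each user's own replies. Hence the $X_s$ remain independent given $O_k$. The posterior $\pi_s$ of $X_s$ is a fixed function of that user's positions, her $Y_s$ and her view through round $k$. Put
$$\rho_s=\Big|\int e^{\mathrm i\tau_k\langle u_k,X\rangle}\,d\pi_s(X)\Big| .$$

By (4), the likelihood ratio of $O_k$ under $\mathbb P_{k+1}$ relative to $\mathbb P_k$ is a product over the level-$k$ users. The factor of user $s$ is at least $1-\rho_s\ge0$. The ratio is therefore at least $1-\sum_s\rho_s$, and
$$\Delta_k\le\mathbb E_k\min\Big\{1,\sum_s\rho_s\Big\}.$$
The quantity inside this expectation is a function of $O_{k-1}$ with values in $[0,1]$. Consequently,
$$\Delta_k\le\Delta_{k-1}+\mathbb E_{k-1}\sum_s\rho_s .$$

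Under $\mathbb P_{k-1}$, the whole execution is independent of $u_k$. Condition on the levels and on the positions and $Y_s$ of a level-$k$ user. The server and the other users then form an adaptive querying strategy that is independent of her uniform vector $X_s$. Lemma 4.6 gives
$$\mathbb E_{k-1}\rho_s^2\le3n_k\delta+e^{-p_\epsilon\ell}\le4S^{-3}.$$
Summing over users and over $k$, we obtain $\Delta_r\le2r/\sqrt S$.

**Step 4: The error.** Under $\mathbb P_r$, the vector $u_{r+1}$ is independent of $(\hat\theta,u_1,\dots,u_r)$. Negating it moves $\theta^\circ$ by $2a_{r+1}\sqrt{b_{r+1}}$. Both $\hat\theta$ and $\theta^\circ$ are functions of $O_r$. Hence, under the true law,
$$\Pr\big\{\|\hat\theta-\theta^\circ\|\ge a_{r+1}\sqrt{b_{r+1}}\big\}\ge\tfrac12-\Delta_r .$$

With probability $1-o(1)$, at most $2\eta S$ users lie outside level 0. For small $\eta$, (1) then shows that $D$ is stable. In that case,
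$$\|\mathcal A(D)-\theta^\circ\|\le2\|T_D(\theta^\circ)-\theta^\circ\|\le\frac2{f_{\min}}\Big\|\frac1S\sum_sw(x_s)(x_s-\theta^\circ)\Big\| .$$
Given $u$, the summands are independent, bounded and, by (6), centered. So the right side is at most $C/\sqrt S$ with probability at least $0.9$.

Thus, with probability greater than $1/4$, the data are stable and $\|\hat\theta-\mathcal A(D)\|\ge ca_{r+1}-C/\sqrt S$. It follows that
$$\alpha\ge ca_{r+1}-C/\sqrt S .$$
Together with (8) and $\alpha\ge c/\sqrt S$, this proves both parts. ∎

Let $\alpha_r^*$ be the infimum of all $\alpha$ for which some entry-level $(\epsilon,\delta)$-private $r$-round protocol has $(\alpha,1/4)$-utility.

**Theorem 4.9 (Trade-off).** *Let $f$ be of class $q$ with a break of order $q$. Fix $r\ge1$, $\epsilon\in(0,1]$ and $A\ge4$, and let $\delta=S^{-A}$. For $S\ge C$ and $N\ge C\ln S$,*
$$\alpha_r^*=\widetilde\Theta\big(S^{-1/2}+N^{-e_r}\big),$$
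*where the tilde hides constants and powers of $\ln S$. In particular, let $S=\lceil N^a\rceil$ with $a>0$ fixed and $N\to\infty$. Error $\widetilde O(S^{-1/2})$ is attainable in $r$ rounds if and only if $a\le2e_r$.*

*Proof.* Here $\sigma^2=O(\ln^2S)$. Combine Theorems 4.2, 4.5 and 4.7(a). ∎

Once $S$ exceeds $N^{2e_r}$, recruiting more users improves the worst-case error only by logarithmic factors, throughout the range of the theorem. The lower bound covers every mechanism at the stated privacy level. In particular, keeping the noise variances secret, as in [1], cannot improve the exponent at that level.

## 5 Case Studies

The following consequences are asymptotic. We have not optimized constants or logarithms, and we report no experiments.

**Rules with a Threshold.** Let $0<t_0<4$ and $b>0$. The table shows the largest polynomial crowd size for which error $\widetilde O(S^{-1/2})$ is attainable under the conditions of Theorem 4.9.

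| Rule | $f(t)$ | $q$ | 1 round | 2 rounds | 3 rounds |
|---|---|---|---|---|---|
| Huber | $\min\{1,\sqrt{t_0/t}\}$ | 1 | $N$ | $N^3$ | $N^5$ |
| Tukey, with a floor | $b+(1-t/t_0)_+^2$ | 2 | $N^2$ | $N^8$ | $N^{20}$ |

For Huber's rule with $S=\lceil N^a\rceil$, exactly $\lceil(a+1)/2\rceil$ rounds are necessary and sufficient for this accuracy.

**Smooth Rules.** An infinitely differentiable rule is of class $q$ for every $q$. By Theorem 4.2, one round then gives error $\widetilde O(S^{-1/2})$ on stable data whenever $S$ is polynomial in $N$. This covers weights $1/(t+b)$ of the kind used in GTM [3]. It also covers the CRH weight [2] in the regularized form $\ln(Q/(t+b))$, with a constant normalizer $Q>4+b$. The unmodified CRH weight is unbounded at zero and is not covered.

**Convex Optimization.** Huber's rule minimizes the convex, smooth and Lipschitz loss
$$\mathcal L_D(\theta)=\frac1{2S}\sum_s\int_0^{\|x_s-\theta\|^2}f(t)\,dt .$$
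Its gradient is $W(\theta)(\theta-T_D(\theta))$, where $W(\theta)\ge f_{\min}$ is the average unnormalized weight. For stable data and $\theta\in\mathcal C$, integrating along the segment from $\mathcal A(D)$ gives
$$\mathcal L_D(\theta)-\mathcal L_D(\mathcal A(D))\ge\tfrac14f_{\min}\|\theta-\mathcal A(D)\|^2 .$$
Under the conditions of Theorem 4.7(b), every constant-round user-level protocol therefore has excess loss at least $(\ln S)^{-C}$, with probability above $1/4$, on some stable data set. This holds already in dimension $O(\log S)$.

## 6 Related Work

Private truth discovery has been studied through cryptographic protocols [4] and through local perturbation, for continuous readings [1], categorical answers [5] and sparse answers [6]. We take the task, the utility notion and the protection of individual readings from [1]. We know of no earlier matching bounds for this task as a function of the number of rounds.

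The need for interaction in local privacy goes back to Kasiviswanathan et al. [7]. Smith, Thakurta and Upadhyay [8] raised it for convex optimization and proved lower bounds for algorithms that use only local information about the loss. Dagan and Feldman [9] proved exponential lower bounds for unrestricted one-round protocols. Edmonds, Nikolov and Ullman [10] characterized one-round linear queries. Joseph, Mao and Roth [11] separated sequential from full interaction. Theorem 4.7 treats every fixed number of rounds for a standard estimator, and part (a) has the exact exponent.

Our lower bound borrows two ideas. The unpredictability of inner products given a private view is due to McGregor et al. [12]. Chains of hidden directions come from Nemirovski's lower bound for parallel optimization [13]. Here the chain is built from the users' data and a prescribed weight rule, so it resists arbitrary private queries. Appendix A follows the standard lower bound for private counting [14].

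Our mechanism also has precedents. Shaping noise to a family of queries is the principle of the matrix mechanism [15]. Recentering at a preliminary estimate is used in locally private Gaussian estimation [16]. Collecting independent noisy copies for later optimization appears in [17, 18], and inverting Gaussian smoothing to remove bias appears in [19]. The step specific to truth discovery is (3). It uses the form of a reweighting error to gain a factor of $N$ in each later round.

## 7 Conclusions

We have determined the optimal $r$-round error of locally private truth discovery, up to logarithmic factors, for stable data and piecewise smooth positive weights under the conditions of Theorem 4.9. With polynomially many users, one round of perturbation suffices for smooth rules. For a rule with a threshold, $r$ rounds make full use of about $N^{2e_r}$ users and no more.

The sharp logarithmic factors and the dependence on small $\epsilon$ remain open. So do the cases of larger $\delta$ and of a number of rounds that grows with $S$.

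## Appendix

### A. Special Case: The Bound $\alpha\ge cS^{-1/2}$

User-level privacy implies entry-level privacy, so it suffices to treat the latter. Let $x_s=aX_s/\sqrt N$, where the $X_s$ are independent and uniform on $\{\pm1\}^N$, and $a\le1/(2C_0)$ is a small constant. By (1), $T_D$ is $C_0a$-Lipschitz, so $D$ is stable.

All weights are equal at $\theta=0$, so $T_D(0)$ is the mean $\bar x$. Hence
$$\|\mathcal A(D)-\bar x\|\le C_0a\|\mathcal A(D)\|\le2C_0a\|\bar x\| .$$
Since $\mathbb E\|\bar x\|^2=a^2/S$, this is at most $20C_0a^2/\sqrt S$ with probability at least $0.99$.

Given the transcript and the server's coins, the $X_s$ are independent, because the likelihood factors over users. Fix an object $i$. The argument in the first two paragraphs of Appendix C applies to each $X_{s,i}$. It shows that, except with probability $3S\delta$, all $S$ of these posteriors give both signs probability at least $p_\epsilon$. The posterior variance of $\sum_sX_{s,i}$ is then at least $2p_\epsilon S$.

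By the Berry–Esseen theorem, there is $c'=c'(\epsilon)>0$ such that, for large $S$,
$$\Pr\{|\hat\theta_i-\bar x_i|\le c'a/\sqrt{NS}\}\le0.02 .$$
By Markov's inequality, with probability at least $0.96$, at least half of the coordinates have a larger error. Then $\|\hat\theta-\bar x\|\ge c'a/\sqrt{2S}$. Taking $a$ small compared with $c'/C_0$ proves the bound. ∎

### B. Proof of Lemma 4.3

Condition on everything used before an update. The current copies of the reports are independent across users. Put $t_s=\|x_s-\bar\theta\|^2\in[0,4]$. Averaging over $(V_s,B_s)$ gives
$$\mathbb E[\hat w_s\mid d_s]=f_h(d_s)+\int_0^{t_s}f_h'(v+d_s)\,dv=f_h(t_s+d_s).$$
Moreover, $t_s+d_s\sim\mathcal N(\|x_s-\theta\|^2,h^2)$. By (2), the mean $\bar w_s=\mathbb E\hat w_s$ satisfies
$$|\bar w_s-f(\|x_s-\theta\|^2)|\le Ch^q.\tag{9}$$

The vector $\tilde x_s$ is independent of $\hat w_s$. Also $\mathbb E\hat w_s^2\le C\sigma^2$ and $\mathbb E\|\tilde x_s\|^2\le5\sigma^2$. Therefore
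$$\mathcal E=\Big|\frac1S\sum_s(\hat w_s-\bar w_s)\Big|+\Big\|\frac1S\sum_s(\hat w_s\tilde x_s-\bar w_sx_s)\Big\|$$
satisfies $\mathbb E\mathcal E^2\le C\sigma^4/S$, whatever the value of $h$. There are at most $rK$ updates. By Markov's inequality and a union bound, with probability at least $0.9$ all of them have $\mathcal E\le f_{\min}\zeta/2$.

Choose $h_0$ so that (9) gives $\bar w_s\ge f_{\min}/2$ whenever $h\le h_0$. The normalized weights $\bar\omega_s=S\bar w_s/\sum_{s'}\bar w_{s'}$ then satisfy $|\bar\omega_s-\omega_s(\theta)|\le C_1h^q$. The point $\bar T=\frac1S\sum_s\bar\omega_sx_s$ lies in $\mathcal C$.

Clipping the denominator cannot increase its error, and $\Pi$ cannot increase the distance to $\bar T$. So the next iterate is $\bar T+z$ with $\|z\|\le2\mathcal E/f_{\min}\le\zeta$. Stability gives $\|\bar T-\theta^*\|\le R/2+C_1h^q$. Finally,
$$\bar T-\theta^*=\frac1S\sum_s\big(\bar\omega_s-\omega_s(\theta^*)\big)x_s,$$
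and these coefficients are at most $C_0R+C_1h^q\le2C_0(R/2+C_1h^q+\zeta)$ in absolute value. ∎

### C. Proof of Lemma 4.6

Fix $i$ and condition on $X_{<i}$. Let $Q_\pm$ be the laws of $\mathcal V$ given $X_i=\pm1$. Averaging the privacy inequality over the remaining signs shows that they are $(\epsilon,\delta)$-indistinguishable.

Let $F$ be the set where the density of $Q_+$ exceeds $2e^\epsilon$ times that of $Q_-$. Then
$$Q_+(F)\le e^\epsilon Q_-(F)+\delta\le Q_+(F)/2+\delta .$$
Thus $Q_+(F)\le2\delta$ and $Q_-(F)\le\delta$. The same holds with the signs exchanged. Call $i$ *good* if both values of $X_i$ have probability at least $p_\epsilon$ given $(\mathcal V,X_{<i})$. We have shown that $i$ is good except with probability $3\delta$.

Let $X'$ be a conditionally independent copy of $X$ given $\mathcal V$. Averaging over $u$ shows that the left side of the lemma equals
$$\mathbb Ee^{\mathrm i\tau\langle u,X-X'\rangle}=\mathbb E\prod_{i:\,X_i\ne X_i'}\cos2\tau .$$
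The event that some index is not good contributes at most $3n\delta$. For the rest, condition on $(\mathcal V,X')$ and reveal $X$ one coordinate at a time. Whether $i$ is good is known before $X_i$ is revealed. At a good index, the expected factor is at most
$$1-p_\epsilon(1-\cos2\tau)\le e^{-p_\epsilon\tau^2}.$$
Multiplying these $n$ bounds proves the lemma. ∎

### D. Proof of Lemma 4.8

By symmetry and complex conjugation, we may replace $t_0-vZ/\sqrt n$ by $t_0+vZ/\sqrt n$. Insert the expansion from Definition 3.2. The remainder contributes at most $Cv^{q+1}$. For $k\le q$,
$$|\mathbb EZ^ke^{\mathrm i\tau Z}|=\Big|\frac{d^k}{d\tau^k}\cos^n\tau\Big|\le n^k\cos^{n-k}\tau\le n^ke^{-\ell/4}.$$
Since $v\sqrt n\le2$, the polynomial contributes at most $Ce^{-\ell/4}$. It remains to show that
$$|\mathbb EZ_+^qe^{\mathrm i\tau Z}|\ge cn^{-1/2}\tau^{-q-1}=cn^{q/2}\ell^{-(q+1)/2}.\tag{10}$$

Because $n$ is even,
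$$\mathbb EZ_+^qe^{\mathrm i\tau Z}=\sum_{j\ge1}(2j)^qe^{2\mathrm ij\tau}\cdot\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^n(y)\,e^{-2\mathrm ijy}\,dy .$$
Fix a smooth function $0\le\chi\le1$ that equals 1 on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Split $\cos^ny=k_1(y)+k_2(y)$, where $k_1(y)=\chi(y/\tau)\cos^ny$.

The function $k_2$ extends to a smooth $\pi$-periodic function and vanishes for $|y|\le\tau/4$. Its derivative of order $q+2$ is bounded by $Cn^{q+2}e^{-c\ell}$. Integrating by parts $q+2$ times bounds its total contribution by $Cn^{q+2}e^{-c\ell}$. This is negligible in (10) when $\ell\ge C\ln n$.

By Abel summation, the contribution of $k_1$ is $\pi^{-1}\int k_1(y)\Lambda(\tau-y)\,dy$, where, for small $z>0$,
$$\Lambda(z)=\Big(-\mathrm i\frac d{dz}\Big)^q\frac1{1-e^{2\mathrm iz}}=\frac{\mathrm i^{q+1}q!}{2z^{q+1}}+O(1).$$
On the support of $k_1$, we have $\tau/2\le\tau-y\le3\tau/2$. The leading term has constant phase there, and it dominates when $\tau_0$ is small. Since $k_1\ge0$ and $\int k_1\ge c/\sqrt n$, (10) follows. ∎
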